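# Rank Recovery from One Observation of a Gaussian Vector with Random Unit Loadings

Claude

*Autonomous unpublished manuscript*

## Abstract

A vector of \(p\) standard Gaussian variables whose correlation matrix has rank \(d\) can be written as \(X_j=l_j^TZ\) with unit vectors \(l_j\in\mathbb R^d\). We study what one observation reveals about \(d\ge4\) when the \(l_j\)'s are i.i.d. from an unknown distribution. In the PCA model, they are normalized Gaussian vectors whose unknown covariance has condition number at most a known \(\kappa>1\). We show that one observation then gives the exact rank with high probability once \(\log p\ge C(\log d)^2\). This order is optimal, and it remains necessary with \(d^{1-\epsilon}\) observations. In the same model, the rank (in ratio) and the normalized spectrum can be estimated consistently from one observation if and only if \(p\) is superpolynomial in \(d\). If the \(l_j\)'s instead have an arbitrary density between \(1/\kappa\) and \(\kappa\) on the sphere, polynomially many variables give the exact rank at any fixed confidence level. For uniform loadings the threshold is \(p\asymp d^4\). Exact recovery in the PCA model survives \(p^{3/4}\) outliers and, for large \(d\), Gaussian noise of known constant variance.

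## 1 Introduction

How many factors lie behind a long list of z-scores? Can they be counted if the list is observed only once? To be specific, let \(\mathbf X\sim\mathcal N(0,\Sigma)\), where \(\Sigma\) is a \(p\times p\) correlation matrix of rank \(d\). Then \(X_j=l_j^TZ\), where \(Z\sim\mathcal N(0,I_d)\) and the loadings \(l_j\) are unit vectors. Neither \(Z\) nor the loadings are observed, and we wish to find \(d\).

The usual estimators count large sample eigenvalues; see [3] and [4]. They need a sample size \(n\ge d\), because the sample covariance matrix has rank at most \(n\). The moment method of [5] estimates a population spectrum with \(n=o(d)\), but it uses about \(d^{1-2/k}\) observations for the \(k\)-th spectral moment. The case \(n=1\) looks unpromising, since a typical projection of a high-dimensional point cloud is nearly Gaussian [6].

Zhang [1, 2] found that some inference is possible even then. His rank-extreme (ReX) method takes the \(l_j\)'s to be i.i.d. uniform on \(S^{d-1}\) and uses the limiting \(\chi_d\) distribution of \(\|\mathbf X\|_\infty\). From one observation this locates \(d\) to within order \(\sqrt d\), however large \(p\) is. The last section of [1] asks about more general loading distributions and PCA models, about optimality, and about outliers.

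We address these questions by determining how many variables one observation needs in order to give the *exact* rank.

| Loadings | Number of variables |
|---|---|
| Uniform | \(p\gg d^4\) is necessary and sufficient |
| Unknown density in \([1/\kappa,\kappa]\) | \(p\ge d^{K}\) suffices, with \(K\) depending on \(\kappa\) and the confidence level |
| PCA model, unknown spectrum in \([1,\kappa]\), \(\kappa>1\) | the threshold is \(\log p\asymp(\log d)^2\) |

The idea is as follows. Given \(Z\), the entries of \(\mathbf X\) are i.i.d. on \([-R,R]\), where \(R=\|Z\|_2\). Their tail vanishes at the edge like \((R-x)^{(d-1)/2}\). The rank is therefore an extreme value index, much as intrinsic dimension is an exponent of small distances in [8]. By the ReX bound of [1], however, no entry comes near the edge when \(\log p=o(d)\).

We reach the edge by analytic continuation from the bulk. On the scale of \(x^2/R^2\), the bulk is a window of length about \(1/d\). Continuation from this window turns an error \(\delta\) into \(\delta^{c/\log d}\). The sampling error is a power of \(1/p\), and in the PCA model we need relative precision \(1/d\). This gives the threshold \((\log d)^2\).

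Several of our tools are established ones. We use minimum distance estimation, whose robustness is studied in [9]. Complex analysis is used to bound a statistical modulus of continuity in [10]. Our lower bound uses moment matching, as does the work on support size in [11].

The paper is organized as follows. Section 2 develops the upper bound in the PCA model and applies it to the spectrum. Section 3 shows that the bound is sharp up to constants in the exponent, and then treats unknown loading densities. Section 4 adds measurement errors, and Section 5 discusses open problems. The proofs are in the Appendix.

Throughout, all ranks are at least 4, \(p\ge d\), and \(\kappa\) is known. The letters \(c,C\) denote positive constants that depend only on \(\kappa\) unless stated otherwise. The Kolmogorov distance between two laws is the supremum distance between their distribution functions.

## 2 Edge Behavior and Rank Inference from One Observation

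### 2.1 An Exact Tail Formula in the PCA Model

In the **PCA model**,
\[
l_j=b_j/\|b_j\|_2,\qquad b_j\ \text{i.i.d. }\mathcal N(0,\Lambda),\tag{2.1}
\]
independently of \(Z\). Here \(\Lambda\) is an unknown \(d\times d\) covariance matrix with eigenvalues \(\lambda_i\in[1,\kappa]\). Its scale is irrelevant, so this only bounds its condition number. The law of \(l_j\) is the angular central Gaussian law [7], and \(\kappa=1\) gives the model of [1].

For \(z\ne0\), let \(P_{\Lambda,z}\) be the law of \(l_1^Tz\). Given \(Z=z\), the entries of \(\mathbf X\) are i.i.d. from this law.

**Theorem 2.1 (Tail Formula)** *Let \(X\sim P_{\Lambda,z}\) and \(R=\|z\|_2\). Then for \(x>0\),*
\[
\mathbb P(X^2>x)=\frac2\pi\int_0^{\pi/2}g\Big(\frac{x}{\cos^2\theta}\Big)d\theta,\tag{2.2}
\]
*where \(g=0\) on \([R^2,\infty)\) and*
\[
g(R^2w)=(1-w)^{d/2-1}e^{H(w)},\qquad 0\le w<1.\tag{2.3}
\]
*The function \(H\) is analytic in the complex \(\eta\)-neighborhood of \([0,1]\), where \(\eta=\eta(\kappa)\in(0,1)\). It satisfies \(H(0)=0\) and \(|H|\le Cd\) there.*

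With \(g(a)=e^{-a/2}\), (2.2) is Craig's formula for the Gaussian tail [12]. The use of (2.3) is that it separates the rank from the nuisance parameters. Whatever the spectrum and the direction of \(z\), the continuation of \((\log g)'\) has a simple pole at the edge with residue \(d/2-1\).

### 2.2 A Universal Bound for the Difference of Two Ranks

**Theorem 2.2 (Stability of the Rank)** *Let two laws of the form \(P_{\Lambda,z}\) have ranks \(d_1,d_2\) and Kolmogorov distance at most \(\delta\le1\). Then*
\[
\frac{|d_1-d_2|}{\max(d_1,d_2)}\le C\,\delta^{\,c/\log\min(d_1,d_2)}.\tag{2.4}
\]

In particular, laws of different ranks are at least \(\exp\{-C(\log d)^2\}\) apart, where \(d\) is the smaller rank. This holds for all spectra in \([1,\kappa]\) and all nonzero factor vectors.

### 2.3 Exact Recovery of the Rank

Given families \(\mathcal P_k\) of laws on the line, define
\[
\hat d=\min\big\{k\ge4:\ \text{some }P\in\mathcal P_k\text{ is within Kolmogorov distance }2p^{-1/4}\text{ of }\hat P\big\}.\tag{2.5}
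\]
Here \(\hat P\) is the empirical law of the \(p\) observed entries. Put \(\hat d=4\) if the set is empty. In the PCA model, \(\mathcal P_k\) consists of all \(P_{\Lambda,z}\) of rank \(k\).

**Theorem 2.3 (Rank from One Observation)** *In the PCA model, with probability at least \(1-2e^{-2\sqrt p}\),*
\[
0\le d-\hat d\le C\,d\,p^{-c/\log d}.\tag{2.6}
\]
*In particular, \(\hat d=d\) on this event if \(\log p\ge C(\log d)^2\). The same holds for any nonzero \(Z\) independent of the loadings, and after arbitrary changes to at most \(p^{3/4}\) entries.*

To see this, condition on \(Z\). By the Dvoretzky–Kiefer–Wolfowitz inequality [14], the empirical law is within \(p^{-1/4}\) of \(P_{\Lambda,Z}\) with the stated probability. The changed entries move it by at most another \(p^{-1/4}\). Thus \(\hat d\le d\), and some law of rank \(\hat d\) is within \(4p^{-1/4}\) of the true law. Theorem 2.2 gives (2.6).

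The unit variances are essential. The unnormalized variables \(b_j^TZ\) are conditionally i.i.d. \(\mathcal N(0,Z^T\Lambda Z)\), so they reveal only the single number \(Z^T\Lambda Z\).

### 2.4 Application to the Spectrum

Let \(F_\Lambda\) be the empirical law of the numbers \(d\lambda_i/\operatorname{tr}\Lambda\). In asymptotic statements we let \(D\to\infty\) and \(p=p(D)\), and *uniformly* means over all models under discussion with \(D/2\le d\le D\).

**Theorem 2.4 (Spectrum from One Observation)** *Fix \(\kappa>1\). In the PCA model with one observation and \(Z\sim\mathcal N(0,I_d)\), the law \(F_\Lambda\) has a uniformly consistent estimator in Wasserstein distance if and only if \(\log p/\log D\to\infty\).*

For example, let \(Z\) be a response measured on \(d\) subjects. Let the \(b_j\)'s be independent irrelevant covariates, with \(\Lambda\) describing dependence among the subjects. Then the \(X_j\)'s are the marginal z-scores. A sufficiently long list of them reveals both the number of subjects and the spectrum of their dependence.

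## 3 Moment Matching and the Number of Variables Needed

### 3.1 The Trichotomy in the PCA Model

For the lower bound we allow \(n\) observations \(X_{ij}=l_j^TZ_i\), with independent \(Z_i\sim\mathcal N(0,I_d)\).

**Theorem 3.1 (Lower Bound for the Rank)** *For each \(\kappa>1\) there is \(C_0\) with the following property. Suppose that*
\[
\Delta:=\Big\lfloor \frac Dn\,e^{-C_0}p^{-C_0/\log D}\Big\rfloor\ge1.\tag{3.1}
\]
*Then there are two PCA models, with ranks in \([D/2,D]\) differing by \(\Delta\), under which the laws of the \(n\times p\) data are within total variation distance \(1/10\). This remains true if all the norms \(\|b_j\|_2\) are observed as well.*

Under one of the two models, any estimator errs by at least \(\Delta/2\) with probability at least \(0.45\). For \(n=1\) this matches (2.6) up to the constants. For fixed \(\kappa>1\) we obtain a trichotomy:

(i) If \(\log p=O(\log D)\), no estimator of \(d\) is uniformly consistent in ratio.

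(ii) If \(\log p/\log D\to\infty\) and \(\log p\le c(\log D)^2\), then \(\hat d/d\to1\) in probability uniformly, but uniformly exact recovery is impossible.

(iii) If \(\log p\ge C(\log D)^2\), then \(\mathbb P(\hat d=d)\to1\) uniformly.

For fixed \(\epsilon>0\) and \(n\le D^{1-\epsilon}\), Theorem 3.1 shows that exact recovery still requires \(\log p\ge c\epsilon(\log D)^2\) for large \(D\). These additional observations can therefore change only the constant in the threshold for \(\log p\).

### 3.2 Inference with an Unknown Loading Density

The uniform model is much easier.

**Theorem 3.2 (Uniform Loadings)** *With one observation and i.i.d. uniform loadings, the rank can be recovered exactly with probability tending to one uniformly if and only if \(p/D^4\to\infty\).*

Here the sample kurtosis suffices. Its formula depends on exact uniformity, but a polynomial number of variables turns out to be enough in a whole nonparametric class.

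**Theorem 3.3 (Unknown Bounded Density)** *For every \(\kappa\ge1\) and \(\alpha\in(0,1)\), there are a constant \(K=K(\kappa,\alpha)\) and an estimator \(\hat d\) with the following property. Suppose the loadings are i.i.d., independent of \(Z\sim\mathcal N(0,I_d)\), and have density \(1/\kappa\le f\le\kappa\) with respect to the uniform law on \(S^{d-1}\). If \(p\ge d^K\), then \(\mathbb P(\hat d=d)\ge1-\alpha\) from one observation.*

No smoothness or symmetry of \(f\) is assumed. The regularity needed for continuation comes from the randomness of the direction of \(Z\).

## 4 Observation with Errors

Suppose we observe \(Y_j=X_j+\sigma\epsilon_j\), where the \(\epsilon_j\)'s are independent standard Gaussian errors. The covariance matrix now has full rank. For fixed \(d\), the result on noise in [1] requires \(\sigma=o(1/\sqrt{\log p})\). A known noise level need not tend to zero.

**Corollary 4.1** *Fix \(\kappa\) and a known \(\sigma>0\). There are constants \(d_0,c,C\), depending on \(\kappa\) and \(\sigma\), and an estimator based on one observation of \(\mathbf Y\) with the following property. In the PCA model with \(d\ge d_0\) and \(\log p\ge C(\log d)^2\), it equals \(d\) with probability at least \(1-2e^{-2\sqrt p}-2e^{-cd}\).*

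## 5 Discussions

In the models studied here, the edge of the distribution determines the rank, and the bulk of one observation determines the behavior at the edge. This permits exact recovery long before any entry approaches the edge.

These results concern the information in the data. The constants are not optimized, and we do not claim that (2.5) can be computed efficiently. Open problems include the sharp constant in front of \((\log d)^2\), the best exponent in Theorem 3.3, and the case of an unknown noise level.

## A Proof of Theorem 2.1

We may take \(\Lambda\) diagonal. As is usual for ratios of quadratic forms [13], write
\[
\|b\|_2^{-2k}=\frac1{2^k(k-1)!}\int_0^\infty u^{k-1}e^{-u\|b\|_2^2/2}du .
\]
Let \(\theta\) be uniform on \([0,\pi/2]\), so that \(\mathbb E\cos^{2k}\theta=(2k-1)!!/(2^kk!)\). Gaussian integration gives, for \(k\ge1\),
\[
\frac{\mathbb EX^{2k}}k=\mathbb E\cos^{2k}\theta\int_0^\infty\Big(\sum_i\frac{z_i^2u\lambda_i}{1+u\lambda_i}\Big)^k\prod_i(1+u\lambda_i)^{-1/2}\frac{du}u.\tag{A.1}
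\]
Put \(v=u/(1+u)\). The sum in parentheses equals \(R^2\psi(v)\), where
\[
\psi(v)=\sum_i\frac{z_i^2}{R^2}\,\frac{\lambda_iv}{1+(\lambda_i-1)v}
\]
is an increasing bijection of \([0,1]\). Define
\[
g(R^2\psi(v))=(1-v)^{d/2-1}\,\frac{\psi(v)}{v\psi'(v)}\prod_i\big(1+(\lambda_i-1)v\big)^{-1/2}.\tag{A.2}
\]
The integral in (A.1) becomes \(\int a^{k-1}g(a)\,da\). Thus the two sides of (2.2) have the same integral against every polynomial. Both are bounded, right-continuous and supported in \([0,R^2]\), so they are equal.

Now let \(v\) range over the convex complex set \(\{\operatorname{dist}(v,[0,1])<1/(4\kappa)\}\). Each \(1+(\lambda_i-1)v\) is within \(1/4\) of \([1,\kappa]\), so its argument is less than \(\pi/12\) in absolute value. The derivative \(\psi'\) is an average of the numbers \(\lambda_i(1+(\lambda_i-1)v)^{-2}\). It therefore lies in a compact convex subset of the open right half-plane that depends only on \(\kappa\).

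Every difference quotient of \(\psi\) lies in the same subset. Hence \(|\psi(v)-\psi(v')|\ge c|v-v'|\), and \(\psi\) has an analytic inverse on an \(\eta\)-neighborhood of \([0,1]\). With \(w=\psi(v)\), (A.2) gives (2.3) for
\[
H(w)=-\Big(\frac d2-1\Big)\log\frac{1-\psi(v)}{1-v}+\log\frac{\psi(v)}v-\log\psi'(v)-\frac12\sum_i\log\big(1+(\lambda_i-1)v\big).
\]
Each logarithm is analytic and bounded by \(C\), and \(H(0)=0\). ∎

## B Proof of Theorem 2.2

We repeatedly use an elementary fact.

**(E)** Let \(h\) be \(C\)-Lipschitz on an interval of fixed length. If its integral over every subinterval is at most \(\varepsilon\le1\) in absolute value, then \(|h|\le C'\sqrt\varepsilon\).

This follows by averaging over intervals of length of order \(\sqrt\varepsilon\). We also need a form of Hadamard's three-circles theorem.

**Lemma B.1** *Let \(J\subset[0,1]\) be an interval, and let \(\Omega_\eta\) be its complex \(\eta\)-neighborhood, where \(\eta\le1\). Let \(\phi\) be analytic on \(\Omega_\eta\) with \(|\phi|\le M\). Suppose \(|\phi|\le M\varepsilon\) on an interval \(I\subset J\) of length \(\ell\le1/2\), where \(\varepsilon\le1\). Then \(|\phi|\le M\varepsilon^{c/\log(1/\ell)}\) on the closure of \(\Omega_{\eta/2}\), with \(c=c(\eta)>0\).*

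*Proof.* Let \(m\) be the midpoint of \(I\). The map \(\zeta\mapsto m+\ell(\zeta+\zeta^{-1})/4\) sends the unit circle onto \(I\), and the annulus \(1\le|\zeta|\le1+\eta/\ell\) into \(\Omega_\eta\). By the three-circles theorem, \(|\phi|\le M\varepsilon^{\gamma}\) on the image of \(1\le|\zeta|\le1+\eta/(2\ell)\), where
\[
\gamma=1-\frac{\log(1+\eta/(2\ell))}{\log(1+\eta/\ell)}\ge\frac c{\log(1/\ell)}.
\]
This image contains the disc of radius \(\eta/8\) about \(m\). Any point of \(\overline{\Omega}_{\eta/2}\) is reached from \(m\) in \(O(1/\eta)\) steps of length at most \(\eta/8\) within \(\overline{\Omega}_{\eta/2}\). At each step, apply the three-circles theorem with radii \(\eta/8,\eta/4,\eta/2\). Each application halves the exponent. ∎

**Normalization.** We may assume that \(\varepsilon=\delta^{c/\log\min(d_1,d_2)}\), and hence \(\delta\), is small; otherwise (2.4) is trivial. Relabel and rescale so that \(R_1=1\) and \(R_2^2=r\ge1\).

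Law \(i\) gives probability at least \(0.9\) to \(\{cR_i^2/d_i\le X^2\le CR_i^2/d_i\}\). For small \(\delta\) these two sets must overlap, so
\[
d_2/r\asymp d_1,\qquad d:=d_1\asymp\min(d_1,d_2).\tag{B.1}
\]
Put \(G_i=\log g_i\) and \(N_i=d_i/2-1\). Theorem 2.1 gives
\[
G_1'(w)-G_2'(w)=\frac{N_1}{w-1}-\frac{N_2}{w-r}+H_1'(w)-\frac1rH_2'(w/r).\tag{B.2}
\]
Take \(J=[0,1]\). By (B.1) and Cauchy's estimate,
\[
\phi(w)=(w-1)(w/r-1)\big(G_1'(w)-G_2'(w)\big)
\]
is analytic and bounded by \(Cd\) on \(\Omega_{\eta/2}\). Likewise \(|G_i'|,|G_i''|\le Cd\) on \([0,1/4]\). Since \(G_i(0)=0\), we have \(c\le g_i\le C\) on \([0,1/d]\).

**Closeness in the bulk.** Let \(S_i(x)\) be the tail in (2.2). The variable \(v\cos^2\theta\) has density \(\pi^{-1}(s(v-s))^{-1/2}\) on \((0,v)\). Fubini's theorem therefore gives Abel's identity
\[
\int_0^y\frac{S_i(1/(dv))}{\sqrt{y-v}}\,\mathrm dv=\int_0^y\frac{g_i(1/(ds))}{\sqrt s}\,\mathrm ds .
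\]
We have \(|S_1-S_2|\le2\delta\), and the integrands on the right are \(C\)-Lipschitz on \([1,2]\). By (E), \(|G_1-G_2|\le C\sqrt\delta\) on \(I=[1/(2d),1/d]\). A second use of (E), for \(x\mapsto d^{-1}(G_1'-G_2')(x/d)\), gives \(|\phi|\le Cd\,\delta^{1/4}\) on \(I\).

**Continuation to the edge.** Lemma B.1 now yields
\[
|\phi|\le Cd\,\varepsilon\quad\text{on }\overline\Omega_{\eta/4}.\tag{B.3}
\]
Since \(\phi(1)=N_1(1/r-1)\) and \(N_1\ge d/4\), we get
\[
1-1/r\le C\varepsilon.\tag{B.4}
\]
In particular \(r<1+\eta/8\). Integrate (B.2) around the circle \(|w-1|=\eta/4\), which encloses both poles and stays away from them. By (B.3), \(|N_1-N_2|\le Cd\,\varepsilon\). This proves (2.4). ∎

## C Proof of Theorem 3.1

Put \(K=12+\lceil3\log p/\log D\rceil\) and \(m=\lceil D/(2K)\rceil\). Condition (3.1) implies
\[
n\Delta\le De^{-C_0K/13}.\tag{C.1}
\]
We choose \(C_0\) last. By taking it large, we may assume that \(D\) is large, \(K\le\log D\), and \(n,\Delta\le m/100\).

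**Step 1: matching the spectra.** For \(0\le s\le\Delta\), let \(m_1=m+s\) and \(m_2=\dots=m_K=m\). Start with nodes \(t_r(0)=1+rh\), where \(h=(\kappa-1)/(K+1)\) and \(1\le r\le K\). Move them so that the sums \(\sum_rm_rt_r^k\) stay constant for \(1\le k\le K\). This is the differential equation
\[
\sum_rt_r^{k-1}\,m_r\dot t_r=-t_1^k/k,\qquad 1\le k\le K .
\]
While each node is within \(h/4\) of its starting point, the inverse Vandermonde matrix has entries at most \(e^{CK}\). Indeed, in the \(r\)-th Lagrange polynomial the numerator has coefficients at most \((1+\kappa)^K\), and the denominator is at least \((h/2)^{K-1}(r-1)!(K-r)!\ge e^{-CK}\) in absolute value.

Thus \(|\dot t_r|\le e^{CK}/m\). By (C.1), the solution exists up to \(s=\Delta\) and stays in this range.

Let \(\Lambda_0\) and \(\Lambda_1\) be diagonal, with eigenvalues \(t_r\) of multiplicities \(m_r\) at \(s=0\) and \(s=\Delta\) respectively. Their ranks are \(Km\) and \(Km+\Delta\), and
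\[
\operatorname{tr}\Lambda_0^k=\operatorname{tr}\Lambda_1^k,\qquad1\le k\le K.\tag{C.2}
\]

**Step 2: matching the factors.** Let \(\mathbf Z\) be the matrix with rows \(Z_i^T\), and put \(M_k=\mathbf Z\Lambda^k\mathbf Z^T\). Then
\[
M_k=\sum_rt_r^kW_r,
\]
where the \(W_r\)'s are independent \(n\times n\) Wishart matrices with \(m_r\) degrees of freedom. This formula defines the law of \(M=(M_1,\dots,M_K)\) for every real \(s\in[0,\Delta]\). We bound its score in \(s\).

The density of \(W_r\) is proportional to \((\det W)^{\nu_r/2}e^{-\operatorname{tr}W/2}\), where \(\nu_r=m_r-n-1\asymp m\). Its logarithmic gradient is \(S_r=(\nu_rW_r^{-1}-I)/2\). The second moments of the inverse Wishart law [15] give, for symmetric \(A\),
\[
\mathbb E(\operatorname{tr}S_rA)^2=\frac{(\operatorname{tr}A)^2+\nu_r\operatorname{tr}A^2}{2(\nu_r+1)(\nu_r-2)}\le\frac Cm\|A\|_F^2.\tag{C.3}
\]
Hence \(\mathbb E\|S_r\|_F^2\le Cn^2/m\). Also \(\widetilde W_r=W_r-m_rI\) satisfies \(\mathbb E\|\widetilde W_r\|_F^2\le Cmn^2\).

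The Brascamp–Lieb inequality [16] states that \(\operatorname{Var}F\le\mathbb E\langle(\nabla^2U)^{-1}\nabla F,\nabla F\rangle\) under a strictly log-concave density \(e^{-U}\). Here it gives
\[
\operatorname{Var}F(W_r)\le\frac2{\nu_r}\mathbb E\|W_r\nabla F(W_r)\|_F^2.\tag{C.4}
\]

Let \(V=(t_r^k)_{k,r}\) and \(T=V^{-1}\dot V\). By Step 1, \(|T_{rq}|\le e^{CK}/m\). Constancy of the power sums gives \(\sum_qT_{rq}m_q=-\mathbf 1\{r=1\}\). The density of \(M\) is continuously differentiable in \(s\), since it vanishes to high order at the boundary of its support. Differentiating it shows that the score is the centered version of
\[
\tfrac12\log\det W_1-\sum_{r,q}T_{rq}\operatorname{tr}S_rW_q
=\Big(\tfrac12\log\det W_1+\operatorname{tr}S_1\Big)-\sum_{r,q}T_{rq}\operatorname{tr}S_r\widetilde W_q .
\]
There are three kinds of terms.

1. For the term in parentheses, \(W_1\nabla F=-S_1\). By (C.4), its variance is at most \(Cn^2/m^2\).
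2. For \(r\ne q\), independence and (C.3) give \(\operatorname{Var}(\operatorname{tr}S_r\widetilde W_q)\le Cn^2\).
3. For \(F=\operatorname{tr}S_r\widetilde W_r\), we have \(W_r\nabla F=m_rS_r-\widetilde W_r/2\). By (C.4), its variance is at most \(Cn^2\).

The score thus has mean absolute value at most \(ne^{CK}/m\). Integrate over \(s\) and use (C.1). The two laws of \(M\) are within total variation distance \(n\Delta e^{CK}/m\le1/20\). We can therefore couple the two factor matrices so that \(M_1,\dots,M_K\) agree with probability at least \(19/20\).

**Step 3: comparing one variable.** Fix two such factor matrices, and consider the pair \((\mathbf Zb,\|b\|_2^2)\). In both models, \(y=\mathbf Zb\) has law \(\mathcal N(0,M_1)\). Given \(y\), the vector \(b\) is Gaussian with mean and covariance
\[
\mu=\Lambda\mathbf Z^TM_1^{-1}y,\qquad\Gamma=\Lambda-\Lambda\mathbf Z^TM_1^{-1}\mathbf Z\Lambda .
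\]
The matrix \(\Gamma\) has \(d-n\) eigenvalues in \([1,\kappa]\), and the others are zero.

The \(k\)-th conditional cumulant of \(\|b\|_2^2\) is
\[
2^{k-1}(k-1)!\,\big(\operatorname{tr}\Gamma^k+k\mu^T\Gamma^{k-1}\mu\big).
\]
Expanding the powers of \(\Gamma\) expresses it through \(y\), \(\operatorname{tr}\Lambda^k\) and \(M_1,\dots,M_{k+1}\). The cumulants in the two models therefore agree for \(k<K\).

Let \(\chi_0,\chi_1\) be the conditional characteristic functions. Put \(Q=2D+\|\mu_0\|_2^2+\|\mu_1\|_2^2\), so that \(\mathbb E_yQ\le4\kappa D\). For \(|\theta|\le1/(4\kappa)\), the cumulant series give
\[
|\log\chi_0-\log\chi_1|\le Q(2\kappa|\theta|)^K.
\]
Also \(|\chi_i|\le(1+4\theta^2)^{-L}\), where \(L=(Km-n)/4\ge D/10\). Hence, for all real \(\theta\),
\[
|\chi_0-\chi_1|\le Q(4\kappa|\theta|)^K(1+4\theta^2)^{-L}\le Q\,\frac{(CK/D)^{K/2}}{1+4\theta^2}.
\]
The last step uses Bernoulli's inequality in the form \((1+4\theta^2)^{L-1}\ge(8(L-1)\theta^2/K)^{K/2}\).

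By Fourier inversion, the conditional densities differ by at most \(Q(CK/D)^{K/2}\). Moreover \(\mathbb P(\|b\|_2^2>2\kappa D)\le e^{-cD}\). The laws of the pair are thus within total variation distance
\[
CD^2(CK/D)^{K/2}+e^{-cD}\le D^{3-K/3}\le\frac1{pD}.
\]
Given the factors, the \(p\) pairs are independent, and they determine the data and the norms. The total distance is at most \(1/20+1/D\le1/10\). ∎

## D Proofs of Theorems 2.4 and 3.2

**Theorem 2.4.** Call a pair \((\Lambda,z)\), with \(\Lambda\) diagonal, *balanced* if the laws \(\sum_i(z_i^2/\|z\|_2^2)\delta_{\lambda_i}\) and \(d^{-1}\sum_i\delta_{\lambda_i}\) are within Kolmogorov distance \(d^{-1/4}\). By Kolmogorov's maximal inequality, the true pair is balanced with probability tending to one uniformly. Report \(F_\Lambda\) for any balanced pair whose law \(P_{\Lambda,z}\) is within \(2p^{-1/4}\) of \(\hat P\).

Suppose \(\log p/\log D\to\infty\). Consider any sequence of balanced true and reported pairs whose laws are within \(4p^{-1/4}\). In the notation of Appendix B, (2.4), (B.3) and (B.4) give \(d_1/d_2\to1\), \(r\to1\), and \((G_1-G_2)/d\to0\) locally uniformly on \([0,1)\).

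Pass to a subsequence on which the two eigenvalue distributions converge, to \(F_1\) and \(F_2\). By (A.2) and balance, \(-2G_i(w)/d_i\) converges to
\[
L_i(w)=\int\log(1+u\lambda)\,dF_i(\lambda),\quad\text{where }u=u_i(w)\text{ solves }w=\int\frac{u\lambda}{1+u\lambda}\,dF_i(\lambda).
\]
Differentiation gives \((\log u_i)'(w)=L_i'(w)/w\). Since \(L_1=L_2\), the ratio \(u_1/u_2\) is constant. By uniqueness of the Stieltjes transform, \(F_1\) and \(F_2\) differ by a dilation. They coincide once scaled to have mean one, which proves consistency.

Conversely, suppose \(\log p=O(\log D)\) along a subsequence. The ranks in Theorem 3.1 then have a ratio bounded away from one. The second moment of \(F_\Lambda\) is \(d\operatorname{tr}\Lambda^2/(\operatorname{tr}\Lambda)^2\ge1\). By (C.2), the two second moments have this same ratio. Both laws are supported in \([1/\kappa,\kappa]\), so they stay apart in Wasserstein distance. Uniform consistency is therefore impossible. ∎

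**Theorem 3.2.** A standardized coordinate of a uniform unit vector has bounded eighth moment. Hence
\[
\frac{p\sum_jX_j^4}{(\sum_jX_j^2)^2}=\frac{3d}{d+2}+O_P(p^{-1/2})
\]
uniformly in \(d\). Consecutive values of \(3d/(d+2)\) differ by order \(d^{-2}\), which proves sufficiency.

For necessity, the laws of \(\chi_d^2/d\) and \(\chi_{d+1}^2/(d+1)\) have total variation distance \(o(1)\). Couple them. After removal of the common scale, the entries are i.i.d. with density proportional to \((1-x^2/s)_+^{(s-3)/2}\), where \(s=d\) or \(s=d+1\).

Put \(y=x^2/s\). Up to an additive constant, the score in \(s\) is
\[
\frac12\log(1-y)+\frac12\Big(1-\frac3s\Big)\frac y{1-y}=O\Big(\frac{y^2+y/s}{1-y}\Big).
\]
Since \(y\sim\mathrm{Beta}(1/2,(s-1)/2)\), the Fisher information is \(O(s^{-4})\). The squared Hellinger distance between the two densities is therefore \(O(d^{-4})\). If \(p=O(d^4)\), the total variation distance between their \(p\)-fold products stays bounded away from one. ∎

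## E Proof of Theorem 3.3

**The candidate laws.** Let \(P_k\) be the Gegenbauer polynomials of \(S^{d-1}\), normalized by \(P_k(1)=1\). Given \(Z=RU\) with \(\|U\|_2=1\), the entries have density
\[
\frac{c_d}R\Big(1-\frac{x^2}{R^2}\Big)_+^{(d-3)/2}q(x/R),\qquad c_d\asymp\sqrt d,\tag{E.1}
\]
where \(q(t)\) is the average of \(f\) over \(\{l:l^TU=t\}\). In particular \(1/\kappa\le q\le\kappa\).

Write \(q=\sum_ka_kP_k\). By the addition formula [17], \(a_k=f_k(U)\), where \(f_k\) is the degree \(k\) harmonic component of \(f\). Since \(U\) is uniform, \(\mathbb E\sum_ka_k^2=\int f^2\le\kappa\). Thus \(\sup_k|a_k|\le B:=\sqrt{2\kappa/\alpha}\) with probability at least \(1-\alpha/2\).

Use (2.5), with \(\mathcal P_d\) consisting of all laws (E.1) that satisfy these bounds on \(q\) and \(a_k\). By the argument for Theorem 2.3, it suffices to find \(K_1\) such that two candidates at distance \(\delta\le\min(d_1,d_2)^{-K_1}\) have the same rank. Constants may now depend on \(\kappa\) and \(B\).

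Normalize \(R_1=1\) and \(R_2^2=r\ge1\). The argument for (B.1) applies, and we again write \(d=d_1\). Put \(N_i=(d_i-3)/2\ge1/2\) and
\[
\Psi(t)=N_1\log(1-t^2)-N_2\log(1-t^2/r).
\]
Let \(E_0=1+8\log(2\kappa)\) and \(L=24E_0\). Define \(\rho\in(0,1)\) by \(1-\rho^2=e^{-L}\). We first show that
\[
E:=\max_{[0,\rho]}|\Psi|\le E_0.\tag{E.2}
\]

**Large ranks.** Suppose \(d\ge d_0\), where \(d_0\) is large. Laplace's formula [17] is
\[
P_k(t)=\mathbb E\big(t+i\sqrt{1-t^2}\,V\big)^k,
\]
where \(V\) has density proportional to \((1-v^2)^{(d-4)/2}\). Let \(\rho'=(1+\rho)/2\). For complex \(|t|\le\rho'\) and \(1\le k\le\sqrt d\), Minkowski's inequality gives
\[
|P_k(t)|^{1/k}\le\rho'+C\sqrt{k/d}\le(1+\rho')/2.
\]
For real \(|t|\le\rho'\), we have \(|P_k(t)|\le\mathbb E[1-(1-\rho'^2)(1-V^2)]^{k/2}\). Summing the geometric series and splitting at \(|V|=1/2\) gives \(\sum_{k>\sqrt d}|P_k(t)|\le Ce^{-c\sqrt d}\).

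These bounds apply in both dimensions, since \(d_2\ge cd\). Let \(\tilde q_i\) be the series of \(q_i\) truncated at degree \(\sqrt{d_i}\). It is bounded by \(C\) on the disc \(|t|\le\rho'\), and it is within \(Ce^{-c\sqrt d}\) of \(q_i\) almost everywhere on \([-\rho',\rho']\). Hence \(1/(2\kappa)\le\tilde q_i\le2\kappa\) on \([0,\rho]\). By Cauchy's estimate, \(\log\tilde q_i\) is analytic and bounded on a fixed convex neighborhood \(\Omega\) of \([0,\rho]\) inside the disc. Put
\[
\phi(t)=\Psi(t)+\log\frac{\tilde q_1(t)}{\tilde q_1(0)}-\log\frac{\tilde q_2(t/\sqrt r)}{\tilde q_2(0)} .
\]

For some real \(a,b\),
\[
\Psi'(t)=\frac{t(a+bt^2)}{(1-t^2)(1-t^2/r)},\qquad\Psi(0)=0.
\]
Compactness of \(\{|a|+|b|=1,\ 0\le1/r\le1\}\) gives \(|a|+|b|\le CE\). Therefore \(|\phi|\le C(1+E)\) on \(\Omega\). The absence of a factor \(d\) in this bound is what makes polynomially many variables sufficient.

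Replace \(q_i\) by \(\tilde q_i\) in (E.1). On \([0,d^{-1/2}]\), the two resulting functions are of order \(\sqrt d\) and are \(Cd\)-Lipschitz. Their integrals over subintervals differ by at most \(\delta_1=2\delta+Ce^{-c\sqrt d}\). After rescaling, (E) gives \(|\phi|\le C\sqrt{\delta_1}\) on this interval. By Lemma B.1,
\[
E-4\log(2\kappa)\le\max_{[0,\rho]}|\phi|\le C(1+E)\,\delta_1^{c/\log d}\le\frac{1+E}2,
\]
once \(d_0\) and \(K_1\) are large. This is (E.2).

**Small ranks.** Suppose \(d<d_0\). Let \(s_i\) be the density (E.1) with \(q_i=1\). On \([0,\rho]\), both functions \(\log s_i\) are \(C\)-Lipschitz, and \(s_1\ge c\). Compare the two candidate laws on intervals of a small fixed length. If \(K_1\) is large, this gives \((2\kappa^2)^{-1}\le s_1/s_2\le2\kappa^2\) on \([0,\rho]\). Hence \(E\le2\log(2\kappa^2)\le E_0\).

**Equality of the ranks.** Put \(x=-\log(1-t^2)\in[0,L]\), \(\beta=1-1/r\) and \(j=N_2-N_1\). Then
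\[
\Psi=jx-N_2\log(1-\beta+\beta e^x).
\]
If \(j\le-1/2\), its value at \(x=L\) is at most \(-L/2\), contradicting (E.2).

Suppose \(j\ge1/2\). The function is concave in \(x\), so (E.2) bounds its derivative by \(6E_0/L=1/4\) in absolute value on \([L/3,2L/3]\). This derivative is \(j-N_2\omega\), where \(\omega=\beta e^x/(1-\beta+\beta e^x)\). On this interval, therefore,
\[
N_2\omega\in[j/2,\,3j/2],\qquad N_2(1-\omega)\in[N_1/2,\,3N_1/2].
\]
The odds \(\omega/(1-\omega)\) are thus positive and vary by a factor of at most 9. But they equal \(\beta e^x/(1-\beta)\), which varies by \(e^{L/3}>9\). Hence \(j=0\) and \(d_1=d_2\). ∎

## F Proof of Corollary 4.1

Use (2.5) with the laws \(P_{\Lambda,z}*\mathcal N(0,\sigma^2)\) of rank \(k\ge d_0\) for which \(k/2\le\|z\|_2^2\le2k\). The true law qualifies with probability at least \(1-2e^{-cd}\).

For a candidate of rank \(k\), put \(s^2=z^T\Lambda z\asymp k\) and \(v=\Lambda z/s\), so that \(\|v\|_2^2\le\kappa\). Write \(b=b_0+\xi v\), where \(z^Tb_0=0\) and \(\xi\sim\mathcal N(0,1)\) is independent of \(b_0\). Then
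\[
X=h(\xi)=s\xi\big(\|b_0\|_2^2+2\xi v^Tb_0+\xi^2\|v\|_2^2\big)^{-1/2}.
\]
If \(k/2\le\|b_0\|_2^2\le2\kappa k\) and \(a>0\) is a small constant, then \(h\) is analytic with \(c_1\le\operatorname{Re}h'\le C\) on \(|\xi|\le2a\sqrt k\).

Condition on this event for \(b_0\) and on \(|\xi|\le a\sqrt k\). This changes the law by at most \(Ce^{-ck}\) in total variation. The conditioned law has bounded density and bounded second moment. For \(\theta>0\), shift the \(\xi\)-contour upward by \(\min(c_1\theta,a\sqrt k/2)\). This shows that its characteristic function satisfies
\[
|\chi(\theta)|\le Ce^{-c\theta^2}+Ce^{-ck}.\tag{F.1}
\]

Now take two candidates whose noisy laws are within \(4p^{-1/4}\), and let \(k\) be the smaller rank. Their conditioned noisy laws are within \(\delta=4p^{-1/4}+Ce^{-ck}\). By the second moment bound, they are within \(C\sqrt\delta\) in Wasserstein distance. Hence
\[
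|\chi_1(\theta)-\chi_2(\theta)|\le C\sqrt\delta\,|\theta|e^{\sigma^2\theta^2/2}.\tag{F.2}
\]

For laws with bounded density, Esseen's inequality [18] bounds the Kolmogorov distance by
\[
C\int_{-T}^T\frac{|\chi_1-\chi_2|}{|\theta|}\,d\theta+\frac CT.
\]
Take \(T=1/\delta\). Use (F.2) for \(\theta^2\le\log(1/\delta)/(2+2\sigma^2)\) and (F.1) beyond that range. It follows that the noiseless laws are within \(C\delta^c\).

By Theorem 2.2, the relative difference of the ranks is at most \(C\delta^{c/\log k}\). This is less than \(1/(k+1)\) when \(k\ge d_0\) and \(\log p\ge C(\log k)^2\), so the ranks are equal. The argument for Theorem 2.3 completes the proof. ∎
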